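# A Lai–Robbins Theorem for Truthful Multi-Parameter Bandit Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which logarithmic regret rates are compatible with exact truthfulness in pay-per-click auctions with unknown click-through rates, when an advertiser may own several ads. A continuous profile of exploration rates is attainable if and only if it dominates the Lai–Robbins rates, fits within the horizon, and has a convex potential for each advertiser. Our Screen, Commit or Audit (SCA) algorithm attains every such profile while keeping worst-case regret $\tilde O(\sqrt T)$. We show that the Lai–Robbins bound is attainable exactly when no advertiser owns two ads. Near a tie between two ads of one advertiser, truthfulness multiplies the optimal regret by $(\text{bid cap}/\text{larger bid})^2$. Without a cap, logarithmic regret is impossible.

## I. Introduction

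Bandit algorithms choose advertisements, listings and recommendations whose values are reported by interested parties. A platform must then learn click-through rates (CTRs) without rewarding misreports. The basic question is how much regret this requirement adds.

Much is known when each advertiser has one ad. Deterministic mechanisms that are truthful for every click realization must separate exploration from exploitation, and incur regret of order $T^{2/3}$ [1], [2]. Randomization restores the rate $\tilde O(\sqrt T)$, because any monotone allocation rule can be given truthful payments [3]. Later work treats multiple slots [4], contextual procurement [5] and adversarial clicks [6].

Babaioff, Kleinberg and Slivkins [7] introduced the multi-parameter problem, in which an advertiser has several ads with different private values. They showed that truthfulness for every click realization is essentially impossible, and turned to truthfulness in expectation for every CTR vector. Their mechanism improves on random allocation, and they left open how much more is achievable. To our knowledge, no published mechanism for this model has even sublinear regret. The obstacle is that expected allocations must form an exact gradient field, which accurate estimation does not guarantee.

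We answer the question at the precision of the Lai–Robbins theorem [8], namely the constant in front of $\log T$. We make two contributions: (i) we characterize the attainable exploration rates for any number of ads and any ownership pattern, and (ii) we derive an explicit regret constant, together with lower bounds that identify the price of truthfulness.

Our algorithm usually explores as an optimal non-strategic learner would, and then commits. Occasionally it collects a larger sample and uses the remaining rounds to bring its expected allocation to a prescribed gradient field. Related devices appear in Bernoulli factories [9] and randomized debiasing [10], and exponential weights were used for exact incentive compatibility in [11]. Our screening step follows the idea of double explore-then-commit [12].

Section II formulates the problem, and Section III describes the algorithm. Section IV proves the characterization and the lower bounds. Section V concludes.

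## II. Background and Problem Formulation

A fixed number $m\ge2$ of ads is partitioned among agents. Agent $a$ owns the set $M_a$, and $z_a$ denotes the restriction of a vector $z$ to $M_a$. Ad $j$ has a private value per click in $[0,1]$ and an unknown CTR $\mu_j\in(0,1)$.

The agents submit bids $b\in[0,1]^m$ once. In each of $T$ rounds, the mechanism shows one ad or leaves the round empty. A displayed ad $j$ is clicked independently with probability $\mu_j$, and the outcome is observed. Payments are charged at the end. The horizon is known, so a mechanism is a sequence indexed by $T$.

Write $L=\log T$, and call $w=b\circ\mu=(b_j\mu_j)_j$ the vector of *scores*. Let $N_j(b,\mu)$ be the expected number of impressions of ad $j$. Its expected number of clicks is $\mu_jN_j$.

**Definition 1 (*Truthfulness and regret*).** A mechanism is *truthful* if, for every $\mu$ and all bids of the others, each agent maximizes expected value minus payment by reporting its values. Its regret under truthful bids is
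$$\mathbf R_T=T\max_jw_j-\langle w,N\rangle .$$

A map $f$ on a convex set is a *subgradient field* if it has a potential $U$ satisfying
$$U(z')\ge U(z)+\langle f(z),z'-z\rangle\qquad\text{for all }z,z'. \tag{1}$$
Then $U$ is convex. Along any segment, the directional component of $f$ is monotone and integrates to the increment of $U$.

In a truthful mechanism, $w_a\mapsto N_a$ is a subgradient field for fixed $\mu$ and $w_{-a}$. Indeed, if $U$ is the agent's truthful utility, then (1) says that type $z'$ does not gain by reporting $z$. Conversely, summing (1) around cycles gives cyclic monotonicity, so the following result applies.

**Payment theorem** [7, Theorem 3.1]. Suppose that an allocation rule has this subgradient property for every agent. For any $\delta\in(0,1)$, there is a truthful mechanism that runs the rule once, is individually rational on every run, and has the same allocation with probability at least $1-m\delta$.

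Let $\mathrm{kl}$ be the Bernoulli relative entropy, with $\mathrm{kl}(p,q)=\infty$ for $p<1\le q\le\infty$. We use Hoeffding's inequality [13, Theorems 1 and 4]. Take $s$ draws, with or without replacement, from a binary population of mean $\nu$. Their mean is at most $p<\nu$ with probability at most $e^{-s\,\mathrm{kl}(p,\nu)}\le e^{-2s(\nu-p)^2}$. The corresponding upper-tail bound also holds.

Let $\Theta_i$ be the set of instances $(b,\mu)$ in which ad $i$ has the unique largest score, and let $\Theta=\bigcup_i\Theta_i$. On $\Theta_i$, define for $j\ne i$
$$\Delta_j=w_i-w_j,\qquad \ell_j=\frac1{\mathrm{kl}(\mu_j,\mu_j+\Delta_j/b_j)},\qquad C_{\rm LR}=\sum_{j\ne i}\Delta_j\ell_j .$$
Without incentive constraints, the optimal asymptotic regret is $C_{\rm LR}L$.

**Definition 2 (*Profile*).** A continuous map $x:\Theta\to\mathbb R^m$ is the *profile* of a mechanism if, at every point of each $\Theta_i$,
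$$N=Te_i+xL+o(L).$$
In that case $\mathbf R_T/L\to-\langle w,x\rangle$.

## III. SCA Algorithm

The algorithm takes a continuous map $x$ that satisfies the following conditions on each $\Theta_i$.

- **(A1)** $x_j\ge\ell_j$ for all $j\ne i$.
- **(A2)** $\sum_jx_j\le0$.
- **(A3)** For every agent $a$ and fixed $\mu,w_{-a}$, the map $w_a\mapsto x_a$ is a subgradient field on the corresponding convex slice of $\Theta_i$.

Fix $\epsilon\in(0,1/25)$, and let $T$ be large in terms of $m,x,\epsilon$. In the construction and in Lemmas 1–5, asymptotic notation is uniform in bids, CTRs and data. A quantity is *negligible* if it is $O(T^{-\beta})$ for every $\beta$.

### A. Samples and budgets

Set $\lambda_r=L^{2r+2}$ and $n_r=\lceil L^2\lambda_r^2\rceil$ for $0\le r\le k$, where $k$ is the largest integer with $\lambda_k\le\sqrt T/L^2$. Then $n:=\sum_rn_r=o(T)$. Define budgets
$$T_0=\sqrt T L^3,\qquad T_r=3mn_{r+1}\quad(1\le r<k),\qquad T_k=T-\sum_{r<k}T_r .$$
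We have $\lambda_k>\sqrt T/L^4$, and $T_r/\lambda_r=O(L^4\lambda_{r+1})$ for $1\le r<k$. Therefore
$$\sum_{r\ge1}T_r/\lambda_r=O(\sqrt TL^4). \tag{2}$$

Give each ad a row of $n$ independent click outcomes, split into blocks of lengths $n_0,\dots,n_k$. *Reading* an entry of this table means showing the ad and recording the outcome. The algorithm ignores the outcomes of all other impressions. Let $\nu^r$ be the vector of means in block $r$, let $y^r=b\circ\nu^r$, and let $\bar\nu$ be the vector of whole-row means.

For a vector-valued function $\phi$, define
$$(S_r\phi)_j(\nu)=\nu_j\phi_j(\nu)+(1-\nu_j)\phi_j(\nu+e_j/n_r),$$
omitting the second term when $\nu_j=1$. This is the mean of $\phi_j$ after a random entry in block $r$ of ad $j$ is overwritten by a click.

### B. Target allocations

For $\eta>0$, define the compact set
$$\Theta_i^\eta=\{(b,\nu):\ \nu\in[\eta,1-\eta]^m,\ \ b_i\nu_i-b_j\nu_j\ge\eta\ \text{ for all }j\ne i\}.$$
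Let $v_i=\mathbf 1-(m+1)e_i$. Adding $\epsilon v_i$ to $x$ creates slack $\epsilon$ in (A1) and (A2), and preserves (A3).

We first extend the potentials in (A3). Fix $i,a,\nu$ and $y_{-a}$, and consider the compact convex set of vectors $y_a$ such that $y=b\circ\nu$ for some $(b,\nu)\in\Theta_i^{\epsilon/2}$. If it is empty, set $\Psi_{ia}=0$. Otherwise, take a potential for $(x+\epsilon v_i)_a$ that vanishes somewhere in this set. Let $\Psi_{ia}$ be the maximum of its supporting planes (1) at points of the set.

Then $\Psi_{ia}(y,\nu)$ is convex in $y_a$ on the whole cube. Choose subgradients $\xi_{ia}(y,\nu)$, equal to $(x+\epsilon v_i)_a$ on the set, and concatenate them over agents into $\xi_i\in\mathbb R^m$. All choices are taken measurable. Since $x$ is bounded on $\Theta_i^{\epsilon/2}$, both $\Psi$ and $\xi$ are bounded independently of $T$.

Let $\kappa:[0,1]^m\to[3\epsilon,2]$ be Lipschitz, equal to $3\epsilon$ on $[2\epsilon,1-2\epsilon]^m$ and to $2$ outside $[\epsilon,1-\epsilon]^m$. For $i<l$, define the lottery
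$$p_{il}=(1-2\epsilon)\frac{e_i+e_l}2+\frac\epsilon m\mathbf 1,$$
which leaves a round empty with probability $\epsilon$. Put
$$g_a(y,\nu)=\frac{T_0}{\lambda_0}\log\Big[\sum_ie^{\lambda_0(y_i+L\Psi_{ia}(y,\nu)/T_0)}+\sum_{i<l}e^{\lambda_0(\langle p_{il},y\rangle+\kappa(\nu))}\Big]. \tag{3}$$
Let $\pi_i^a$ and $\pi^a_{il}$ be the terms in brackets, normalized to sum to one. For $j\in M_a$, set
$$\gamma_j(\nu)=\sum_i\pi^a_i\,(T_0e_i+L\xi_i)_j+T_0\sum_{i<l}\pi^a_{il}\,(p_{il})_j,$$
evaluated at $y=b\circ\nu$. Log-sum-exp is convex and increasing, so $\gamma_a$ is a subgradient of $g_a$ in $y_a$. The first target is $X^0=(S_0\gamma)(\nu^0)$.

For the later blocks, define exponential weights and active sets by
$$\sigma_j^{r,A}(\nu)=\frac{\mathbf 1\{j\in A\}\,e^{\lambda_rb_j\nu_j}}{\sum_{l\in A}e^{\lambda_rb_l\nu_l}},\qquad A_0=[m],\qquad A_{r+1}=\Big\{j\in A_r:\ y_j^r\ge\max_{l\in A_r}y_l^r-\frac1{\lambda_r}\Big\}.$$
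The ideal and observable targets are
$$X=X^0+\sum_{r\ge1}T_r(S_r\sigma^{r,[m]})(\nu^r),\qquad \hat X=X^0+\sum_{r\ge1}T_r(S_r\sigma^{r,A_r})(\nu^r).$$
Computing $\hat X$ requires block $r$ only for ads in $A_r$.

### C. The allocation rule

**Algorithm 1: Screen, Commit or Audit**

1. With probability $1/T$, go to step 7.
2. *Screen.* Read $\lceil\sqrt L\rceil$ entries of block 0 for each ad, and let $I$ have the largest empirical score. Finish block 0 for $I$ and set $\tau=y_I^0-1/\lambda_0$. If $\tau\le0$, go to step 5.
3. For each $j\ne I$ with $b_j\ge\tau$, set $q_j=\tau/b_j$. Continue reading its block 0 until the mean $\hat p$ of the $s$ entries read satisfies $\hat p<q_j$ and $s\,\mathrm{kl}(\hat p,q_j)\ge\log(Tn_0)$. If this never happens, go to step 5.
4. *Commit.* With probability $1-1/n_0$, show $I$ in all remaining rounds and stop.
5. *Audit.* Finish block 0 for every ad.
6. For $r=1,\dots,k$, read block $r$ for the ads in $A_r$. Let $d_j$ count the entries of ad $j$ read in this step. Show each ad $j$ an expected $(\hat X_j-c_j)/\alpha-d_j$ further times, and stop.
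7. *Correct.* Read the whole table. Show each ad $j$ an expected $T/(4m)+(T-1)D_j$ further times.

Here $\alpha\ge1/n_0$ is the probability of an audit, and $c_j$ is the expected number of impressions of $j$ in steps 2–5. Both are conditional on $\nu^0$ and on reaching step 2. Also, $D=\mathbb E[X-\hat X\mid\bar\nu]$. Given its mean, a block or row is a uniformly random arrangement. Hence $\alpha,c,D$ can be computed without knowing $\mu$.

To deliver expected counts $z_j$ in $t$ remaining rounds, the algorithm shows $j$ with probability $z_j/t$ in each round and otherwise leaves the round empty.

## IV. Analysis of SCA Algorithm

**Theorem 1 (*Characterization of truthful profiles*).** A continuous map $x$ is the profile of a truthful mechanism if and only if it satisfies (A1)–(A3). The mechanism can be chosen individually rational on every run, with
$$\sup_{b,\mu}\mathbf R_T=O(\sqrt T\log^4T).$$

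Lemmas 1–5 supply the construction, and Lemma 6 supplies the information-theoretic constraint.

**Lemma 1 (*Potential of the ideal target*).** For every agent $a$, the map $w_a\mapsto\mathbb EX_a$ is a subgradient field.

*Proof.* Select a random entry in block $r$ of ad $j$. Its conditional mean given $\nu^r$ is $\nu_j^r$. By independence, conditioning it to be a click has the same effect as overwriting it by a click. Thus
$$\mathbb E[\nu_j^r\phi_j(\nu^r)]=\mu_j\,\mathbb E[(S_r\phi)_j(\nu^r)]. \tag{4}$$
If $b'$ differs from $b$ only on $M_a$, then
$$g_a(b'\circ\nu,\nu)\ge g_a(b\circ\nu,\nu)+\sum_{j\in M_a}(b_j'-b_j)\nu_j\gamma_j(\nu).$$
Take expectations at $\nu=\nu^0$ and apply (4). This gives (1) for $\mathbb EX_a^0$. For each $r\ge1$, the same argument applies to $\lambda_r^{-1}\log\sum_le^{\lambda_ry_l}$. Summing proves the claim. ∎

**Lemma 2 (*Size of the first target*).** Evaluate $x$ and $\ell$ at $(b,\nu^0)$.

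(a) If $(b,\nu^0)\notin\bigcup_i\Theta_i^\epsilon$, then $X_j^0\ge\epsilon T_0/(2m)$ for all $j$, and $\sum_jX_j^0\le(1-\epsilon/2)T_0$.

(b) On $\Theta_i^\epsilon$, we have $X_i^0\ge0$, $X_j^0\ge(\ell_j+3\epsilon/4)L$ for $j\ne i$, and $\sum_jX_j^0\le T_0$.

(c) On $\Theta_i^{10\epsilon}$, we have $X^0=T_0e_i+L(x+\epsilon v_i)+o(L)$.

*Proof.* Let $\pi$ be the normalized weights in (3) at $(y^0,\nu^0)$, with $\Psi$ replaced by zero. Restoring $\Psi$ and shifting $\nu^0$ by $e_j/n_0$ changes each exponent by $O(\lambda_0L/T_0+\lambda_0/n_0)=o(1)$. So every weight entering $X^0$ is $1+o(1)$ times the corresponding weight in $\pi$.

Put $\omega=\sum_{i<l}\pi_{il}$ and $\bar p=\omega^{-1}\sum_{i<l}\pi_{il}p_{il}$. Then $\bar p_j\ge\epsilon/m$ and $\sum_j\bar p_j=1-\epsilon$. For $y\in[0,1]^m$, we also have
$$\frac{y_i+y_l}2-2\epsilon\le\langle p_{il},y\rangle\le\frac{y_i+y_l}2+\epsilon. \tag{5}$$

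In case (a), either $\kappa=2$ or the two largest coordinates of $y^0$ differ by less than $\epsilon$. In both cases, some pair has $\langle p_{il},y^0\rangle+\kappa\ge\max_jy^0_j+\epsilon/2$. Hence $\omega=1-o(1)$ and $X^0=T_0(\bar p+o(1))$, which proves (a).

In case (b), the weights $\pi_l\le e^{-\epsilon\lambda_0}$ for $l\ne i$ are negligible. The shifted points lie in $\Theta_i^{\epsilon/2}$, where $x$ is uniformly continuous. Writing each weight of $i$ as one minus all the other weights gives
$$X^0=T_0e_i+L(x+\epsilon v_i)+T_0\,\omega\,(\bar p-e_i+o(1))+o(L). \tag{6}$$
The third term is nonnegative in coordinates $j\ne i$, and its coordinates have a nonpositive sum. Thus (A1) and (A2) give the last two claims of (b). Coordinate $i$ is at least $T_0(\epsilon/m-o(1))\ge0$.

In case (c), $\kappa=3\epsilon$, and (5) puts every pair exponent at most $\lambda_0(y_i^0-\epsilon)$. So $\omega$ is negligible, and (6) gives (c). ∎

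**Lemma 3 (*Accuracy and cost of screening*).** Condition on $\nu^0$ and on reaching step 2.

(a) The probability of committing while $A_1\ne\{I\}$ is at most $m^2/T$.

(b) If $(b,\nu^0)\in\Theta_i^\epsilon$, then $c_j\le(\ell_j(b,\nu^0)+\epsilon/2)L+O(1)$ for $j\ne i$.

*Proof.* (a) A commitment requires $\tau>0$. If $A_1\ne\{I\}$, some $j\ne I$ has $y_j^0\ge\tau$. That ad is tested, and $\nu_j^0\ge q_j$. For each possible value of $I$, the threshold $q_j$ is determined by $\nu^0$. By Hoeffding's inequality, the stopping condition holds at a given $s$ with probability at most $1/(Tn_0)$. Sum over $s,j$ and the values of $I$.

(b) Let $s_j=\lceil(\ell_j+\epsilon/2)L\rceil\le n_0$. Except with probability $e^{-\Omega(\sqrt L)}$, we have $I=i$, and the mean $\hat p$ of the first $s_j$ entries of each $j\ne i$ is within $L^{-1/4}$ of $\nu_j^0$.

On this event, a tested ad has $b_j\ge\tau\ge\epsilon/2$. Therefore $q_j=y_i^0/b_j-o(1)\ge\hat p+\epsilon/2$. The function $1/\mathrm{kl}(p,q)$ is uniformly continuous on $\{\epsilon/2\le p\le1-\epsilon/2,\ q\ge p+\epsilon/2\}$, so $1/\mathrm{kl}(\hat p,q_j)=\ell_j+o(1)$. Since $\log(Tn_0)=(1+o(1))L$, the test stops by $s_j$.

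Steps 2–5 show $j$ at most $n_0$ times unless they commit to $j$. Such commitments contribute at most $m^2$ by (a). Hence
$$c_j\le s_j+n_0\big(1/n_0+e^{-\Omega(\sqrt L)}\big)+m^2=s_j+O(1).\qquad∎$$

The next lemma shows that screening never spends more than the target allows.

**Lemma 4 (*Feasibility of the audit*).** For every table,
$$\hat X_j\ge c_j+\alpha d_j\quad\text{for all }j,\qquad\sum_j\hat X_j\le T. \tag{7}$$
Consequently, step 6 is feasible, and the expected allocation given that step 2 is reached is exactly $\mathbb E\hat X$.

*Proof.* Write $\sigma^r=\sigma^{r,A_r}(\nu^r)$ and $\tilde\sigma^r=(S_r\sigma^{r,A_r})(\nu^r)$. Then
$$\sigma_j^r\le\tilde\sigma_j^r\le e^{\lambda_r/n_r}\sigma_j^r. \tag{8}$$
If $1\le r<k$ and $j\in A_{r+1}$, then $\sigma_j^r\ge1/(em)$, so $T_r\tilde\sigma_j^r\ge n_{r+1}$. It follows that $\hat X_j\ge X_j^0+d_j-n_1$.

*Case $|A_1|\ge2$.* Lemma 2(a) applies, and Lemma 3(a) gives $c_j\le n_0+m^2$. The first part of (7) follows because $n_0+n_1=o(T_0)$. By (8) and (2),
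$$\sum_j\hat X_j\le T-\frac{\epsilon T_0}2+\sum_{r\ge1}\frac{2T_r}{L^2\lambda_r}\le T-\frac{\epsilon T_0}2+O(\sqrt TL^2)\le T.$$

*Case $A_1=\{i\}$.* Now $\hat X=X^0+(T-T_0)e_i$, so Lemma 2 bounds its sum by $T$. For $j\ne i$, we have $d_j=0$. Either Lemma 2(a) applies, together with $c_j\le n_0+m^2$, or Lemmas 2(b) and 3(b) apply. Both alternatives give $X_j^0\ge c_j$. For ad $i$,
$$c_i+\alpha d_i\le(1-\alpha)T+\alpha n\le T-\frac{T-n}{n_0}\le T-T_0\le\hat X_i .$$

This proves (7), so the counts in step 6 are nonnegative. Since $\sum_jc_j=(1-\alpha)T+\alpha mn_0$, we also have $\sum_j(\hat X_j-c_j)/\alpha\le T-mn_0$. The counts therefore fit within the horizon.

Screening does not use blocks $r\ge1$. Given those blocks and $\nu^0$, the expected allocation is thus $c+\alpha(\hat X-c)/\alpha=\hat X$. ∎

**Lemma 5 (*Size of the correction*).** The vector $D$ is negligible. In particular, step 7 is feasible.

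*Proof.* Given $\bar\nu$, each block is a sample without replacement. Except with probability $2m(k+1)e^{-L^2/32}$,
$$|\nu_j^r-\bar\nu_j|\le1/(8\lambda_r)\qquad\text{for all }j,r. \tag{9}$$
Under (9), an ad $l\in A_s\setminus A_{s+1}$ satisfies $b_l\bar\nu_l\le\max_jb_j\bar\nu_j-3/(4\lambda_s)$. In each block $r>s$, it therefore trails the largest score by at least $1/(2\lambda_s)$, even after the shift in $S_r$. Its weight in $\sigma^{r,[m]}$ is at most $e^{-L^2/2}$.

Removing all such ads changes each weight by at most $me^{-L^2/2}$. Hence $X-\hat X$ is negligible under (9). The claim follows because $\|X-\hat X\|_\infty\le T$ always. ∎

Call a mechanism *consistent* if $\mathbf R_T=o(T^\beta)$ for every $\beta>0$ at every point of $\Theta$. On $\Theta_i$, we have
$$\mathbf R_T\ge(T-N_i)\min_{j\ne i}\Delta_j. \tag{10}$$

**Lemma 6 (*Adapted from [8], [14]*).** A consistent mechanism has $\liminf_TN_j/L\ge\ell_j$ on $\Theta_i$ for all $j\ne i$.

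*Proof.* Assume $b_j>w_i$, since otherwise $\ell_j=0$. Replace $\mu_j$ by $\mu'\in(w_i/b_j,1)$, making $j$ uniquely best, and let $N'$ be the resulting allocation. The chain rule and data processing give
$$N_j\,\mathrm{kl}(\mu_j,\mu')\ge\mathrm{kl}\Big(\frac{N_j}T,\frac{N_j'}T\Big)\ge\Big(1-\frac{N_j}T\Big)\log\frac T{T-N_j'}-\log2 .$$
By consistency and (10), the right side is at least $(1-o(1))L$. Let $\mu'\downarrow w_i/b_j$. ∎

***Proof of Theorem 1.*** *Necessity.* A mechanism with a profile is consistent, so Lemma 6 gives (A1). The bound $\sum_jN_j\le T$ gives (A2).

For (A3), let $G_T$ be a potential for $(N-Te_i)_a$, normalized to vanish at a fixed point of the slice. By (1), $G_T/L$ is bounded at every point of the slice. Taking upper limits in (1) shows that $\limsup_TG_T/L$ is a potential for $x_a$.

*Sufficiency.* By Lemmas 4 and 5, the expected allocation of Algorithm 1 is
$$\Big(1-\frac1T\Big)\mathbb E\hat X+\frac1T\Big[\Big(n+\frac T{4m}\Big)\mathbf 1+(T-1)\mathbb ED\Big]=\Big(1-\frac1T\Big)\mathbb EX+\Big(\frac nT+\frac1{4m}\Big)\mathbf 1 .$$
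By Lemma 1, this is a subgradient field for every agent. The payment theorem with $\delta=1/T$ gives a truthful, individually rational mechanism. It departs from steps 2–6 on the original bids with probability at most $(m+1)/T$. Hence $N=\mathbb E\hat X+O(1)$.

Let $\mathcal E$ be the event (9) with $\mu$ in place of $\bar\nu$. Its complement has negligible probability, and $0\le\hat X_j\le T$ always.

On $\mathcal E$, a best ad stays active. Exponential weights lose at most $(\log m)/\lambda_r$ against the largest active empirical score. Together with (8), this gives
$$\langle w,\tilde\sigma^r\rangle\ge\max_jw_j-(1+\log m)/\lambda_r .$$
Since $X^0\ge0$, equation (2) yields
$$\mathbf R_T\le T_0+(1+\log m)\sum_{r\ge1}T_r/\lambda_r+O(1)=O(\sqrt TL^4),$$
with a constant that depends only on $m$.

Now let $(b,\mu)\in\Theta_i^{11\epsilon}$. On $\mathcal E$, we have $(b,\nu^0)\in\Theta_i^{10\epsilon}$ and $A_1=\{i\}$. Lemma 2(c) and uniform continuity give
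$$N=Te_i+L\big(x(b,\mu)+\epsilon v_i\big)+o(L),$$
uniformly on $\Theta_i^{11\epsilon}$. So there is a threshold $T(\epsilon)$ beyond which all the preceding claims hold, and $\|N-Te_i-Lx\|_\infty\le(m+1)\epsilon L$ on these sets.

Choose $\epsilon_T\to0$ slowly enough that $T\ge T(\epsilon_T)$ for all large $T$. For the finitely many remaining horizons, show nothing and charge nothing. Every point of $\Theta_i$ eventually lies in $\Theta_i^{11\epsilon_T}$, so this mechanism has profile $x$. ∎

We next derive an explicit constant. On $\Theta_i$, define for $j\ne i$
$$\bar b_j=\begin{cases}\min\{1,(\mu_i-\Delta_j)/\mu_j\}&\text{if $i$ and $j$ have the same owner},\\ b_j&\text{otherwise},\end{cases}$$
$$\bar\ell_j=\frac1{\mathrm{kl}(\mu_j,\mu_j+\Delta_j/\bar b_j)},\qquad\bar C=\sum_{j\ne i}\Delta_j\bar\ell_j .$$
In the first case, $\bar b_j\ge b_j$ is the bid reached by raising both scores equally until one of the two bids hits the cap. Pinsker's inequality gives $\bar C\le\sum_{j\ne i}1/(2\Delta_j)$.

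**Theorem 2 (*The price of truthfulness*).**

(i) Some truthful mechanism has $\mathbf R_T/L\to\bar C$ and leaves an expected $o(L)$ rounds empty, at every point of $\Theta$.

For the remaining parts, suppose that ads 1 and 2 have the same owner.

(ii) Fix $\mu$, a level $0<u\le\bar u:=\min\{\mu_1,\mu_2\}$, and scores below $u$ for the other ads. Let $w_1=u$ and $w_2=u-t$. Every truthful mechanism with $\mathbf R_T=O(L)$ at each point of $\Theta$ satisfies
$$\limsup_{t\downarrow0}\ \limsup_{T\to\infty}\frac{\mathbf R_T}{C_{\rm LR}L}\ \ge\ \Big(\frac{\bar u}u\Big)^2=\lim_{t\downarrow0}\frac{\bar C}{C_{\rm LR}}.$$
At the tie, this factor equals $\max\{b_1,b_2\}^{-2}$.

(iii) Let $m=2$. A consistent truthful mechanism has $\liminf\mathbf R_T/L\ge\bar C$ at every point of $\Theta$ where it leaves an expected $o(L)$ rounds empty. Moreover, if any truthful mechanism has $\limsup\mathbf R_T/L\le\bar C$ throughout $\Theta$, then $\mathbf R_T/L\to\bar C$ throughout $\Theta$.

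(iv) If values and bids range over $[0,\infty)$, every consistent truthful mechanism has $\mathbf R_T/L\to\infty$ at every instance where ad 1 is uniquely best.

By (i) and (ii), the Lai–Robbins constant is attainable throughout $\Theta$ if and only if no agent owns two ads.

*Proof.* (i) Take $x_j=\bar\ell_j$ for $j\ne i$, and $x_i=-\sum_{j\ne i}\bar\ell_j$. This map is continuous, satisfies (A1), and satisfies (A2) with equality.

If an agent does not own $i$, each of its coordinates $x_j$ depends on its scores only through $w_j$ and is nondecreasing in $w_j$. So (A3) holds for that agent.

Let $a$ own $i$. For $j\in M_a\setminus\{i\}$ and fixed $\mu$, we have $\bar\ell_j=h_j(\Delta_j)$ with $h_j$ nonincreasing. A convex potential is
$$\sum_{j\in M_a\setminus\{i\}}\int_{w_i-w_j}^{\mu_i}h_j(s)\,ds \tag{11}$$
plus a primitive of the nondecreasing function $w_i\mapsto-\sum_{j\notin M_a}\ell_j$. Theorem 1 now gives (i).

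For the lower bounds, fix $\mu$ and all scores other than $(w_1,w_2)=(u,u-t)$. Let $U$ be the owner's truthful utility, and put
$$G(u,t)=U-Tu,\qquad Z=T-N_1-N_2\ge0 .$$
Then $(-Z,-N_2)$ is a subgradient field with potential $G$, so $G$ is nonincreasing in $u$.

The line integrands below are monotone and are $O(L)$ at their endpoints. After division by $L$, this justifies bounded convergence and Fatou's lemma in both directions. We also use
$$\ell_2(u,t)=\frac1{\mathrm{kl}(\mu_2,\mu_2u/(u-t))}\sim V\frac{u^2}{t^2}\quad\text{as }t/u\to0,\qquad V=\frac{2(1-\mu_2)}{\mu_2}. \tag{12}$$

(ii) Fix $t_0\in(0,u)$. For $t<t_0$,
$$G(u,t)\ge G(\bar u,t),\qquad G(\bar u,t_0)\ge G(u,t_0)-(\bar u-u)Z(u,t_0).$$
Consequently,
$$\int_t^{t_0}N_2(u,s)\,ds\ge\int_t^{t_0}N_2(\bar u,s)\,ds-Z(u,t_0).$$
By (10), $Z(u,t_0)\le KL$ for a constant $K$ independent of $t$. Put $f(s)=\limsup_TN_2(u,s)/L$. Lemma 6 gives
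$$\int_t^{t_0}f(s)\,ds\ge\int_t^{t_0}\ell_2(\bar u,s)\,ds-K .$$
As $t\downarrow0$, the right side is asymptotic to $V\bar u^2/t$. Thus $\limsup_{s\downarrow0}s^2f(s)\ge V\bar u^2$. Finally, $\mathbf R_T\ge tN_2$, while $tC_{\rm LR}\to Vu^2$ and $t\bar C\to V\bar u^2$. This proves (ii).

(iii) Take $u'\ge u$ and $t'>t$ such that $(u',t)$ and $(u',t')$ correspond to valid bids. We have
$$G(u,t)\ge G(u',t)\ge G(u',t')+(t'-t)N_2(u',t').$$
Combining this with (1) at $(u,t)$ gives, for any $m$,
$$(t'-t)N_2(u,t)+(u'-u)Z(u,t)\ge(t'-t)N_2(u',t'). \tag{13}$$

When $m=2$, the quantity $Z$ counts empty rounds and $\mathbf R_T=tN_2+uZ$. Suppose $Z(u,t)=o(L)$. If $t=\mu_1$, then $\bar C=0$ and there is nothing to prove. Otherwise, take $u'=\min\{\mu_1,\mu_2+t\}$, apply Lemma 6 in (13), and let $t'\downarrow t$. This gives $\liminf N_2/L\ge\ell_2(u',t)=\bar\ell_2$, proving the first claim.

For the second claim, work in the region $w_1>w_2$, since the other region is symmetric. Regard $G$ as a function of $w$, and let $\Phi$ be the potential (11). Let $\Gamma$ be the part of the region where some bid equals one.

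On $\Gamma$, we have $\bar\ell_2=\ell_2$. Lemma 6 and the hypothesis therefore force $N_2/L\to\bar\ell_2$ and $Z/L\to0$ there. The set $\Gamma$ is a connected union of at most two segments. Integrating along them, we may subtract a $T$-dependent constant from $G$ so that $G/L\to\Phi$ on $\Gamma$.

From any $w$, the direction $(1,1)$ leads to $\Gamma$. Along it, $G$ does not increase and $\Phi$ is constant. Hence $\liminf G(w)/L\ge\Phi(w)$.

The ray through $w$ also meets $\Gamma$, at some $\rho_0w$ with $\rho_0\ge1$, and
$$G(w)-G(\rho_0w)=\int_1^{\rho_0}\mathbf R_T(\rho w)\,\frac{d\rho}\rho .$$
The same identity holds with $\Phi$ and $\bar C$ in place of $G$ and $\mathbf R_T$. The hypothesis thus gives $\limsup G(w)/L\le\Phi(w)$.

So the convex functions $G/L$ converge to the differentiable function $\Phi$. Their radial subgradients then converge at every interior point of each ray. This gives $\mathbf R_T/L\to\bar C$ off $\Gamma$, and the limit on $\Gamma$ was established above.

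(iv) Lemma 6 and (13) do not use the cap. Set $t'=t+1$ and take $u'$ large. The left side of (13) is at most $(1+u')(T-N_1(u,t))$, so
$$\liminf_T\frac{T-N_1(u,t)}L\ge\frac{\ell_2(u',t+1)}{1+u'}.$$
By (12), the right side tends to infinity with $u'$. Inequality (10) completes the proof. ∎

## V. Conclusions

Exactly truthful multi-parameter bandit auctions can have logarithmic regret, and conditions (A1)–(A3) describe all their continuous profiles. Competition between different advertisers adds nothing to the Lai–Robbins constant. Competition among one advertiser's own ads does, by a factor that near ties is the squared ratio of the bid cap to the larger bid.

The results are asymptotic for a fixed number of ads. We have not optimized the lower-order terms or the running time, and the payments inherit the rare large rebates of [7].

## References

[1] M. Babaioff, Y. Sharma, and A. Slivkins, "Characterizing truthful multi-armed bandit mechanisms," *SIAM J. Comput.*, 2014. arXiv:0812.2291.

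[2] N. Devanur and S. Kakade, "The price of truthfulness for pay-per-click auctions," *ACM EC*, 2009.

[3] M. Babaioff, R. Kleinberg, and A. Slivkins, "Truthful mechanisms with implicit payment computation," *J. ACM*, 2015. arXiv:1004.3630.

[4] N. Gatti, A. Lazaric, M. Rocco, and F. Trovò, "Truthful learning mechanisms for multi-slot sponsored search auctions with externalities," arXiv:1405.2484, 2014.

[5] Y. Chen, S. Feng, and S. Zhao, "Contextual procurement auctions with bandit learning," arXiv:2607.05813, 2026.

[6] "Optimal ex-post monotone allocation in adversarial multi-armed bandits," arXiv:2612.32604, 2026.

[7] M. Babaioff, R. Kleinberg, and A. Slivkins, "Multi-parameter mechanisms with implicit payment computation," *ACM EC*, 2013. arXiv:1302.4138.

[8] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

[9] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, 2005.

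[10] C.-H. Rhee and P. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, 2015.

[11] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh, "Bernoulli factories and black-box reductions in mechanism design," *STOC*, 2017.

[12] T. Jin, P. Xu, X. Xiao, and Q. Gu, "Double explore-then-commit: Asymptotic optimality and beyond," *COLT*, 2021.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[14] A. Garivier, P. Ménard, and G. Stoltz, "Explore first, exploit next: The true shape of regret in bandit problems," *Math. Oper. Res.*, 2019.
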